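\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ll}{\mathscr L}
\newcommand{\B}{\mathcal B}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{On the Lebesgue measure of the boundary of regions of attraction:
a cubic counterexample in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The region of attraction of an asymptotically stable equilibrium is the set swept in infinite time by a small ball under the reversed flow. We prove that its boundary has measure zero for every analytic vector field in the plane. We then give an explicit cubic vector field in $\R^3$ for which, at all small positive values of a parameter, this boundary has positive volume. In suitable balls the region of attraction is dense and yet fills an arbitrarily small fraction of the volume. Finally, we find an open set of five-parameter families of smooth vector fields in $\R^3$, subject to no symmetry, each of which contains a field with a basin boundary of positive volume.
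\end{abstract}

\section{Introduction}

Estimating the region of attraction of a stable equilibrium is a basic task in control theory. When the initial state is random, or when the region is approximated on a grid, one would like its boundary to be \emph{negligible}, that is, of Lebesgue measure zero.

This is the infinite-time case of a question about evoluted sets. Given a vector field $v$ on $\R^n$ with flow $\Phi^v_t$, and a set $S$, put
\begin{equation}\label{e-ev}
S^t:=\bigcup_{\tau\in[0,t]}\Phi^v_\tau(S),\qquad S^\infty:=\bigcup_{t\ge0}S^t .
\end{equation}
These are the attainable sets from $S$ of the control system $\dot x=u\,v(x)$, $u\in[0,1]$. The region of attraction, or \emph{basin}, of an asymptotically stable equilibrium is the set $S^\infty$ obtained from a small ball around it and the field $-v$.

Boarotto, Caravenna, Rossi and Vittone \cite{BCRV} proved that $\partial(S^t)$ is negligible for finite $t$ if $v$ is Lipschitz and $S$ is mildly regular, for instance a ball. They also gave two counterexamples for $t=\infty$. In the first, $S$ has infinitely many components. In the second, $v$ is built around a Jordan curve of positive area, on which it vanishes. Neither situation can arise for a ball and a nonzero analytic field. This leaves the case that one meets in applications:

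\medskip
\noindent{\it If the vector field is polynomial, must a region of attraction have negligible boundary?}
\medskip

The answer is yes in the plane and no in every dimension $n\geq3$. Let
\[
H:=1-x^2-y^2-z^2,\qquad g_1:=12+10z,\qquad g_2:=7+5z-5y,
\]
and let $v^\epsilon$ be the cubic vector field on $\R^3$ given by
\begin{equation}\label{e-cubic}
\left\{
\begin{aligned}
\dot x&=x\,(zg_1+H)-\epsilon y,\\
\dot y&=y\,(zg_2+H)+\epsilon x,\\
\dot z&=-x^2g_1-y^2g_2+(1+\epsilon)(1+z)H .
\end{aligned}
\right.
\end{equation}
By a \emph{sink} we mean an equilibrium whose eigenvalues all have negative real part. Our main result is the following.

\begin{thm}\label{t-cubic}
For every sufficiently small $\epsilon>0$, the field $v^\epsilon$ has a sink near $(0,\frac45,-\frac35)$ whose basin $\B$ has the following property. For every $\delta>0$ there is an open ball $D\subset\R^3$ such that
\[
D\subset\overline{\B}\qquad\text{and}\qquad \Ll^3(\B\cap D)<\delta\,\Ll^3(D).
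\]
In particular, $\Ll^3(\partial\B)>0$.
\end{thm}

One might still hope that such fields are infinitely degenerate, so that a small perturbation removes them from any finite-parameter family. This is false as well.

\begin{thm}\label{t-families}
Fix a sufficiently small $\epsilon>0$ and let $K:=\overline{B(0,2)}$. There are smooth vector fields $X_1,\dots,X_5$ and numbers $\tau_0,\delta>0$ with the following property. Let $v_\tau$, $\tau\in[-\tau_0,\tau_0]^5$, be $C^\infty$ vector fields on $\R^3$ that depend continuously on $\tau$ in $C^3(K)$ and satisfy
\begin{equation}\label{e-close}
\Big\|v_\tau-v^\epsilon-\sum_{i=1}^5\tau_iX_i\Big\|_{C^3(K)}<\delta\qquad\text{for all }\tau .
\end{equation}
Then some $v_\tau$ has a sink whose basin has a boundary of positive Lebesgue measure.
\end{thm}

Dimension three is optimal in the analytic class.

\begin{thm}\label{t-plane}
Let $v$ be a $C^1$ vector field on $\R^2$ with zero set $Z$, and let $S$ be a connected open set with negligible boundary. If $Z\setminus S$ is negligible and has at most countably many connected components, then $\Ll^2(\partial(S^\infty))=0$. In particular, the basin of an asymptotically stable equilibrium of an analytic vector field on $\R^2$ has negligible boundary.
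\end{thm}

\begin{remark}
Adding equations $\dot x_j=-x_j$ to \eqref{e-cubic} gives cubic examples in every dimension $n>3$. Dividing $-v^\epsilon$ by $1+x^2+y^2+z^2$ gives an analytic and globally Lipschitz field. For this field and a small ball $S$ around the sink, $\partial(S^t)$ is negligible for every finite $t$ by \cite{BCRV}, while $\partial(S^\infty)$ is not.
\end{remark}

\begin{remark}
Every closed outer estimate of $\B$ contains the whole ball $D$ of Theorem~\ref{t-cubic}. Yet a uniformly random state in $D$ converges to the sink with probability less than $\delta$.
\end{remark}

We do not compute the threshold for $\epsilon$, and we do not claim that five parameters are the fewest possible. The density of the basin in an open set is proved for \eqref{e-cubic}, not for the fields of Theorem~\ref{t-families}.

The closest earlier results are the following.
\begin{itemize}
\item In finite time, negligibility of the boundary was needed in \cite{DMR} for the control of the continuity equation. It was proved under much weaker hypotheses in \cite{BCRV}.
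\item In infinite time, positive results rest on hyperbolicity. Under hypotheses of Morse--Smale type, the basin boundary is a union of stable manifolds of equilibria and closed orbits \cite{CHW}. For $C^2$ Axiom A flows on compact manifolds, the basins of the attractors have full measure \cite{BR}.
\item Basin boundaries of positive measure are known for iterated polynomials \cite{BC} and in the theory of riddled and intermingled basins \cite{AYYK,Kan,BP}. The classical riddling mechanism uses a chaotic attractor inside a proper invariant submanifold. For a flow, this requires at least four dimensions.
\end{itemize}
We know of no earlier analytic example among three-dimensional flows, and of none that persists in finite-parameter families of such flows.

Our mechanism needs no chaotic attractor. It consists of two equilibria and three connecting orbits. At each turn around this network, an orbit may fall into a thin cusp and escape. The cusps shrink so fast that most orbits avoid all of them, while a rotation spreads their preimages densely. Each ingredient has a precedent. Heteroclinic cycles that attract everything outside thin cusps go back to Melbourne \cite{Mel}; see \cite{Rod} for connections along strong unstable directions. Winding near a focus is the mechanism of Shilnikov and Bykov; see e.g.\ \cite{LR}. Kleptsyn \cite{Kle} used a saddle-node in a planar cycle to make return times grow extremely fast.

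Section~\ref{s-prel} recalls two normal forms and defines the network. Section~\ref{s-ex} shows that it occurs in \eqref{e-cubic} and in the families \eqref{e-close}. Section~\ref{s-main} shows that it forces a boundary of positive measure, and proves the three theorems and two corollaries.

\section{Definitions and preliminary results}\label{s-prel}

We write $\Phi_t$ for the flow. It need not be complete, and \eqref{e-ev} is understood along maximal solutions. We denote by $S^{-\infty}$ the set of points whose forward orbit meets $S$, that is, the set $S^\infty$ of the field $-v$. It is backward invariant, and it is open if $S$ is open. The basin of a sink $O$ equals $S^{-\infty}$ for every small ball $S$ centred at $O$. Stable and unstable manifolds are denoted by $W^s$ and $W^u$. The letters $c,C$ stand for positive constants that may change from line to line.

\begin{defi}
An equilibrium of a smooth vector field on $\R^3$ is a \emph{rotating saddle-node} if its eigenvalues are $0$ and $-\alpha\pm i\omega$ with $\alpha,\omega>0$, and the restriction of the field to a centre manifold has a nonzero quadratic term.
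\end{defi}

We use two classical normal forms.

\begin{prop}\label{p-normal}
Let $v$ be a $C^\infty$ vector field on $\R^3$.
\begin{enumerate}
\item[\rm(i)] {\rm(Takens \cite{Tak})} Near a rotating saddle-node there are $C^3$ coordinates $(u,w)\in\R\times\mathbb C$, centred at it, in which $v$ reads
\begin{equation}\label{e-P}
\dot u=f(u),\qquad \dot w=A(u)w .
\end{equation}
Here $f(u)=u^2+o(u^2)$, the map $A(u)$ is real-linear and $C^1$ in $u$, and $A(0)w=(-\alpha+i\omega)w$.
\item[\rm(ii)] {\rm(Sternberg \cite{Ste}, Sell \cite{Sell})} Every triple of distinct nonzero real numbers has a neighbourhood, and an associated integer $m$, with the following property. Suppose that the triple $\Lambda$ of eigenvalues of $v$ at an equilibrium lies in this neighbourhood, and that $k\cdot\Lambda\neq0$ for all $k\in\mathbb Z^3$ with $0<|k|\le m$. Then $v$ is linear and diagonal in suitable $C^2$ coordinates near the equilibrium.
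\end{enumerate}
\end{prop}

The nonresonance hypothesis of Takens' theorem holds automatically in (i), because a sum of two or more of the nonzero eigenvalues has real part at most $-2\alpha$.

\begin{remark}\label{r-cont}
We also use the following facts from \cite{HPS}. Compact pieces of stable, unstable, strong stable and strong unstable manifolds of an equilibrium vary continuously, in the $C^1$ sense, with the field. Local centre manifolds can be chosen to vary continuously too.

In \eqref{e-P}, the strong stable manifold is $\{u=0\}$. The half-axis $\{u>0,\ w=0\}$ is the only nonconstant orbit that tends to the equilibrium in the past, and we call it the \emph{outgoing separatrix}. It lies in every local centre manifold. Hence it varies continuously among nearby fields that have a rotating saddle-node near the given one.
\end{remark}

We can now define the main object of the article.

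\begin{defi}[Leaking network]\label{d-net}
Let $v$ be a $C^\infty$ vector field on $\R^3$. A \emph{leaking network} is a union $\Gamma=\{P,Q\}\cup\gamma_0\cup\gamma_+\cup\gamma_-$ of two equilibria and three orbits with the following properties.
\begin{enumerate}
\item[(N1)] $P$ is a rotating saddle-node, with coordinates $(u,w)$ as in \eqref{e-P}.
\item[(N2)] In suitable $C^2$ coordinates $(\xi_1,\xi_2,s)$ centred at $Q$, the field reads
\[
\dot\xi_1=\lambda_1\xi_1,\qquad \dot\xi_2=\lambda_2\xi_2,\qquad \dot s=-\mu s,
\]
with $\lambda_2,\mu>0$ and $\lambda_1>\lambda_2+\mu$.
\item[(N3)] The orbit $\gamma_0$ is the outgoing separatrix of $P$, and it tends to $Q$ along the positive $s$-axis. The orbits $\gamma_\pm$ leave $Q$ along the two halves of the $\xi_1$-axis, and they tend to $P$ inside $\{u=0\}$.
\item[(N4)] The derivative of the flow along $\gamma_\pm$, from a point near $Q$ to a point near $P$, sends $\partial_s$ to a vector with positive $u$-component.
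\end{enumerate}
\end{defi}

Condition (N4) does not depend on the two points. Indeed, the flow multiplies $\partial_s$ by positive factors near $Q$, and it preserves $du$ along $\{u=0\}$. Note that $W^u(Q)$ is a surface, of which $\Gamma$ contains only $Q$ and two orbits. Escape takes place along the other orbits.

\section{Counterexamples}\label{s-ex}

In this section we exhibit vector fields with a leaking network and a sink whose basin meets $W^u(Q)$. Proposition~\ref{p-net} below shows that such a basin has non-negligible boundary.

\begin{example}[The cubic field]\label{ex-cubic}
Along the solutions of \eqref{e-cubic} one computes
\begin{equation}\label{e-H}
\dot H=hH,\qquad h:=-2\big(x^2+y^2+(1+\epsilon)z(1+z)\big).
\end{equation}
So the unit sphere $\Sp$ and the unit ball are invariant. The $z$-axis is invariant too, and on it $\dot z=(1+\epsilon)(1+z)^2(1-z)$. Put $P:=(0,0,-1)$ and $Q:=(0,0,1)$. The open diameter $\gamma_0$ is an orbit from $P$ to $Q$. The eigenvalues at $P$ are $0$ and $-2\pm i\epsilon$. Those at $Q$ are
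\[
\lambda_{1}=17+\sqrt{25-\epsilon^2},\qquad \lambda_{2}=17-\sqrt{25-\epsilon^2},\qquad -\mu=-4(1+\epsilon).
\]
For the flow restricted to $\Sp$, the point $P$ is a sink and $Q$ is a source.

\emph{The flow on $\Sp$ for $\epsilon=0$.} We have $g_1\ge2$ on $\Sp$, and $g_2\ge2$ on the equator, so $\dot z<0$ on the equator. Since $\dot x=xzg_1$, all equilibria on $\Sp$ lie on the invariant circle $\{x=0\}$. Writing $(y,z)=(\sin\phi,\cos\phi)$ on this circle, we get
\[
\dot\phi=\sin\phi\,(7+5\cos\phi-5\sin\phi).
\]
Besides $P$ and $Q$, the equilibria are therefore
\[
O:=\big(0,\tfrac45,-\tfrac35\big),\qquad R:=\big(0,\tfrac35,-\tfrac45\big).
\]
Their eigenvalues along the circle are $-\frac45$ and $\frac35$. Those in the $x$-direction are $-\frac{18}5$ and $-\frac{16}5$. By \eqref{e-H}, the remaining eigenvalues are $h(O)=-\frac45$ and $h(R)=-\frac25$. Thus $O$ is a sink in $\R^3$, and $R$ is a saddle with two-dimensional stable manifold. One arc of the circle runs from $Q$ to $O$, and the two unstable separatrices of $R$ tend to $O$ and to $P$.

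A closed orbit on $\Sp$ would lie in one of the hemispheres $\{\pm x>0\}$ and enclose an equilibrium there, so there is none. There is no saddle connection either. By the Poincar\'e--Bendixson theorem, the flow on $\Sp$ is Morse--Smale.

The circle $\Sp\cap\{y=0\}$ is invariant and tangent at $Q$ to the eigenvector of $\lambda_1$. Its two halves are thus the strong unstable separatrices of $Q$. On them $\dot z=-x^2g_1<0$, so both tend to $P$.

\emph{Small $\epsilon>0$.} By structural stability of Morse--Smale flows \cite{PdM} and Remark~\ref{r-cont}, the following facts persist. We keep the names $O,R$ for the continued equilibria.
\begin{enumerate}
\item[(a)] $O$ is a sink whose basin meets $W^u(Q)$.
\item[(b)] $R$ is a saddle with $h(R)<0$, whose two unstable separatrices tend to $O$ and $P$.
\item[(c)] Every forward orbit in $\Sp\setminus\{Q\}$ tends to $P$, $O$ or $R$.
\item[(d)] The strong unstable separatrices $\gamma_\pm\subset\Sp$ of $Q$ tend to $P$.
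\end{enumerate}
We now check Definition~\ref{d-net}. The $z$-axis is a centre manifold at $P$, which gives (N1). The functions $\lambda_1,\lambda_2,\mu$ of $\epsilon$ are analytic near $0$ and linearly independent. Hence none of the finitely many relations excluded in Proposition~\ref{p-normal}(ii) holds for small $\epsilon>0$. Since $22>12+4$, we obtain (N2). We choose the sign of $s$ so that $s>0$ on $\gamma_0$.

Near $P$, the sphere is the strong stable manifold $\{u=0\}$. Near $Q$, it is the unstable manifold $\{s=0\}$. Together with (d), this gives (N3). Both $u$ and $s$ are positive on the side of $\gamma_0$, that is, inside the ball. The derivative of the flow sends vectors pointing strictly into the ball to vectors of the same kind, which gives (N4).
\end{example}

\begin{example}[Five-parameter families]\label{ex-families}
Fix $\epsilon$ as in Example~\ref{ex-cubic}. We construct $X_1,\dots,X_5$, $\tau_0$ and $\delta$ so that every family as in Theorem~\ref{t-families} contains a field with a leaking network and a sink whose basin meets $W^u(Q)$.

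Let $\mathcal V$ be a small $C^3(K)$-neighbourhood of $v^\epsilon$ among $C^\infty$ fields. Property (a) is open, and so is (N2), by Proposition~\ref{p-normal}(ii). Both therefore hold throughout $\mathcal V$. We encode the other conditions in a continuous map $F:\mathcal V\to\R^5$.

\emph{The saddle-node.} Let $X_1$ be a smooth compactly supported field equal to $e_3=(0,0,1)$ near $P$. For $v=v^\epsilon$, the map
\[
(p,\sigma)\mapsto\big(v(p)-\sigma e_3,\ \det Dv(p)\big)
\]
vanishes at $(P,0)$, and its differential there is invertible. Indeed, $Dv^\epsilon(P)$ has horizontal range and kernel $\R e_3$, and $\partial_z\det Dv^\epsilon(P)=4(1+\epsilon)(4+\epsilon^2)\neq0$. By the implicit function theorem, the map has a zero $(P(v),\sigma(v))$ that depends continuously on $v\in\mathcal V$. The field $\hat v:=v-\sigma(v)X_1$ has an equilibrium with a zero eigenvalue at $P(v)$. It is a rotating saddle-node, since the other requirements are open.

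\emph{The connections.} Choose disjoint flow boxes for $v^\epsilon$ around arcs of $\gamma_0,\gamma_+,\gamma_-$, away from $P$ and $Q$. In each we use coordinates $(t,\zeta)$, with $|t|<2$ and $\zeta\in\R^2$ small, such that $v^\epsilon=\partial_t$ and $\Gamma=\{\zeta=0\}$. In the boxes around $\gamma_\pm$ we also require $\Sp=\{\zeta_1=0\}$. We follow the invariant manifolds of $\hat v$ along $\Gamma$ up to the three sections $\{t=0\}$.

On the section of $\gamma_0$, let $d_0(v)\in\R^2$ be the position of the outgoing separatrix of $P$ minus that of the stable separatrix of $Q$. On the section of $\gamma_\pm$, the strong stable manifold of $P$ cuts a graph $\zeta_1=\psi(\zeta_2)$ near the origin. Let $d_\pm(v)$ be the value of $\zeta_1-\psi(\zeta_2)$ at the strong unstable separatrix of $Q$. By Remark~\ref{r-cont}, the map
\[
F:=(\sigma,d_0,d_+,d_-)
\]
is continuous. If $F(v)=0$, then $v=\hat v$ satisfies (N1)--(N3).

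\emph{The sign condition.} We show that (N4) also holds when $F(v)=0$, provided $\mathcal V$ is small. This needs an argument, as we have not claimed that the chart in (N2) varies continuously.

Along the $\xi_1$-axis, consider the plane spanned by $\partial_{\xi_1}$ and $\partial_s$. The derivative of the flow acts on the five-dimensional bundle of tangent planes. In this bundle, our plane at $Q$ is an equilibrium with eigenvalues
\[
\lambda_1,\quad\lambda_2,\quad-\mu,\quad\lambda_2-\lambda_1,\quad\lambda_2+\mu .
\]
By (N2), $\lambda_1$ is strictly the largest. Our curve of planes is invariant. Since the chart is $C^2$, its points approach this equilibrium at the rate $e^{\lambda_1t}$ as $t\to-\infty$. It is therefore the strong unstable manifold of the equilibrium, and it varies continuously with $v$.

The tangent line to the $\xi_1$-axis cuts each plane into two halves. The half containing $\partial_s$ is determined by continuity from $Q$, where $\partial_s$ points towards $\gamma_0$. So this half-plane, transported along $\gamma_\pm$ to a point near $P$, varies continuously with $v$. The same is true of the tangent plane to $\{u=0\}$ and of its positive side. Hence (N4) persists.

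\emph{The family.} Let $\beta(t)$ be smooth, with compact support in $(-1,0)$ and integral $1$. Let $\chi(\zeta)$ be a cut-off equal to $1$ near $0$. In the box around $\gamma_0$, put $X_2:=\beta\chi\,\partial_{\zeta_1}$ and $X_3:=\beta\chi\,\partial_{\zeta_2}$. Let $X_4$ and $X_5$ be the field $\beta\chi\,\partial_{\zeta_1}$ in the boxes around $\gamma_+$ and $\gamma_-$. Small multiples of these fields translate the incoming separatrix on the corresponding section, and leave the traces of the stable manifolds unchanged. For small $\tau_0$ we thus have
\[
F\Big(v^\epsilon+\sum_i\tau_iX_i\Big)=\tau\qquad\text{for all }\tau\in[-\tau_0,\tau_0]^5 .
\]
By continuity of $F$ and compactness of the cube, there is $\delta>0$ such that \eqref{e-close} implies $v_\tau\in\mathcal V$ and $|\tau-F(v_\tau)|_\infty\le\tau_0$. The continuous map $\tau\mapsto\tau-F(v_\tau)$ then has a fixed point, by Brouwer's theorem. At this point $F(v_\tau)=0$, as required.
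\end{example}

\section{Proof of the main results}\label{s-main}

Theorems~\ref{t-cubic} and~\ref{t-families} rest on the following statement.

\begin{prop}\label{p-net}
Let $\Gamma$ be a leaking network and $U$ a bounded open neighbourhood of $\Gamma$. There is a Borel set $E$ with $\Ll^3(E)>0$ such that the forward orbits of its points stay in $U$, and
\[
E\subset\overline{S^{-\infty}}\qquad\text{for every open set $S$ that meets }W^u(Q).
\]
If such a set $S$ is disjoint from $U$, then $E\subset\partial(S^{-\infty})$.
\end{prop}

We first fix the setting and prove four lemmas. Rescale $w$, $\xi_1$, $\xi_2$, $s$ and choose $u_0>0$ small. We may then assume that the charts contain the \emph{box} $\{|u|\le u_0,\ |w|\le1\}$ and the \emph{cube} $[-1,1]^3$, and that these are disjoint subsets of $U$. We may also assume that, in the box, $u^2/2\le f(u)\le2u^2$ and $|w|$ does not increase along orbits. Let $\Sigma$ be the face $\{s=1\}$ of the cube, with coordinate $\xi=\xi_1+i\xi_2$.

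A point $p=(u,w)$ of the box with $u>0$ reaches $\{u=u_0\}$ after the time
\[
T(p)=T(u):=\int_u^{u_0}\frac{d\nu}{f(\nu)} .
\]
This time satisfies
\begin{equation}\label{e-T}
\frac1{4u}\le T(u)\le\frac2u\qquad\text{for }0<u\le u_0/2 .
\end{equation}
For a large integer $N$, consider the open cylinder
\[
W_N:=\{(u,w):\ 0<u<u_0,\ T(u)>N,\ |w|<1\}.
\]
The constants below do not depend on $N$.

\begin{lemma}[Passage near $P$]\label{l-P}
For large $N$, the orbit of $p=(u,w)\in W_N$ reaches $\Sigma$ at time $T(p)+O(1)$ without leaving $U$, at a point $\Pi(p)$ that depends continuously on $p$. There is $C_0>0$ such that, with $T=T(u)$ and $r(T):=T^{C_0}e^{-\alpha T}$, the following hold.
\begin{enumerate}
\item[\rm(i)] The map $\Pi(u,\cdot)$ is a diffeomorphism of the unit disc onto its image, it fixes $0$, and
\[
T^{-2C_0}r(T)\,|w-\tilde w|\le|\Pi(u,w)-\Pi(u,\tilde w)|\le r(T)\,|w-\tilde w| .
\]
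\item[\rm(ii)] Along any path in $W_N\cap\{w\neq0\}$ from $p_1$ to $p_2$, the increments of the arguments satisfy, with a fixed sign,
\[
\pm\Delta\arg\Pi=\Delta\arg w+\omega\big(T(p_2)-T(p_1)\big)+O\big(\log T(p_1)+\log T(p_2)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
At time $T$ the orbit is at $(u_0,M(u)w)$, where $M(u)$ is real-linear. If $w\ne0$, then $\dot w/w=-\alpha+i\omega+O(u(t))$ along the orbit. Moreover
\[
\int_0^Tu(t)\,dt=\int_u^{u_0}\frac{\nu\,d\nu}{f(\nu)}\le2\log\frac{u_0}u=O(\log T).
\]
Hence
\[
M(u)w=w\,\exp\big((-\alpha+i\omega)T+O(\log T)\big),
\]
and the error term is a continuous function of $(u,w)$. This proves (i) and (ii) for $M(u)w$ in place of $\Pi$.

We have $\Pi(u,w)=G(M(u)w)$, where $G$ is the transition map along $\gamma_0$ from $\{u=u_0\}$ to $\Sigma$. It is a $C^1$ diffeomorphism near $0$, with $G(0)=0$ and bounded transit time. It is bi-Lipschitz near $0$, which gives (i). Finally, $G(w)/(DG(0)w)\to1$ as $w\to0$, and a real-linear isomorphism preserves increments of the argument up to sign and a bounded error. This gives (ii).
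\end{proof}

Put $a:=\mu/\lambda_1$ and $b:=\lambda_2/\lambda_1$. By (N2) we have $a+b<1$, so we can fix $\eta>0$ with
\begin{equation}\label{e-eta}
2\eta\le a,\qquad (1+\eta)(a+b)\le1-2\eta .
\end{equation}

\begin{lemma}[Passage near $Q$]\label{l-Q}
There are $\kappa_\pm>0$ and $w_\pm\in\mathbb C$ with $0<|w_\pm|<1$ such that the following holds for small $r>0$. Let $\xi\in\Sigma$ satisfy $|\xi|\le r$ and $\pm\xi_1\ge r^{1+\eta}$. After a time $O(\log\frac1r)$ spent in $U$, the orbit of $\xi$ is at a point $(u',w')$ of the box. This point depends continuously on $\xi$ and satisfies
\[
u'=\kappa_\pm|\xi_1|^a\big(1+O(r^{2\eta})\big),\qquad w'=w_\pm+O(r^{a}).
\]
\end{lemma}

\begin{proof}
At time $\lambda_1^{-1}\log(1/|\xi_1|)$, the linear flow takes $(\xi_1,\xi_2,1)$ to
\[
(\pm1,\xi_2',s'):=\big(\pm1,\ \xi_2|\xi_1|^{-b},\ |\xi_1|^a\big).
\]
By \eqref{e-eta},
\begin{equation}\label{e-exit}
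s'\le r^a\le r^{2\eta},\qquad |\xi_2'|/s'\le r^{1-(1+\eta)(a+b)}\le r^{2\eta}.
\end{equation}
In particular the orbit has stayed in the cube. By (N3) there is $t_\pm>0$ with $\Phi_{t_\pm}(\pm1,0,0)=(0,w_\pm)$ and $0<|w_\pm|<1$. Put $(u',w'):=\Phi_{t_\pm}(\pm1,\xi_2',s')$. This is a $C^2$ function of $(\xi_2',s')$. By (N4), $u'=\kappa_\pm s'+O(|\xi_2'|+s'^2)$ with $\kappa_\pm>0$, and \eqref{e-exit} gives the claim.
\end{proof}

The next lemma says that the escaping points are very finely distributed near $\gamma_0$.

\begin{lemma}\label{l-holes}
Let $S$ be an open set that meets $W^u(Q)$. For small $r>0$, every closed disc of radius $2r^{1+\eta}$ contained in $\{\xi\in\Sigma:|\xi|\le r\}$ meets $S^{-\infty}$.
\end{lemma}

\begin{proof}
The set $S^{-\infty}$ is open and backward invariant, so it contains a point $(q_1,q_2,0)\ne0$ of the open cube. For large $t$ it then contains $(q_1,q_2,e^{-\mu t})$, and hence also $(e^{-\lambda_1t}q_1,e^{-\lambda_2t}q_2,1)$. These last points form a curve in a fixed closed quadrant of $\Sigma$, along which $|\xi|$ decreases strictly to $0$. So there is a bounded continuous function $\vartheta$ with
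\begin{equation}\label{e-curve}
\rho\, e^{i\vartheta(\rho)}\in S^{-\infty}\cap\Sigma\qquad\text{for all small }\rho>0 .
\end{equation}
We show that the image of the disc after one turn around the network crosses this curve.

The disc contains a segment $J$ of length $r^{1+\eta}$, parallel to the $\xi_1$-axis, on which $|\xi_1|\ge r^{1+\eta}$. Since $|\xi_1|\le r$, the values of $|\xi_1|$ at its ends have ratio at least $1+r^\eta$. By Lemma~\ref{l-Q}, the flow takes $J$ to a path in $W_N$ along which $w$ stays close to $w_+$ or to $w_-$. The values $u_1<u_2$ of $u$ at the ends of this path satisfy
\[
u_2/u_1\ge1+\tfrac a2r^\eta,\qquad c\,r^{a(1+\eta)}\le u_1<u_2\le Cr^a .
\]
Therefore $\log T(u_i)=O(\log\frac1r)$, whereas
\[
T(u_1)-T(u_2)\ge\frac12\Big(\frac1{u_1}-\frac1{u_2}\Big)\ge c\,r^{\eta-a}\ge c\,r^{-\eta}.
\]
By Lemma~\ref{l-P}, along this path $\Pi\neq0$, and as $r\to0$ we have $\sup|\Pi|\to0$ and $|\Delta\arg\Pi|\to\infty$, uniformly in the disc. For small $r$, the continuous function $\arg\Pi-\vartheta(|\Pi|)$ thus takes a value in $2\pi\mathbb Z$. By \eqref{e-curve}, the corresponding point of $J$ belongs to $S^{-\infty}$.
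\end{proof}

Call a point $p$ \emph{fast} if its forward orbit is bounded and there are times $t_k\geq 0$ such that
\[
\Phi_{t_k}(p)\in W_N,\qquad T_k:=T(\Phi_{t_k}(p))\to\infty,\qquad t_k/T_k\to0 .
\]

\begin{lemma}\label{l-fast}
If $S$ is an open set that meets $W^u(Q)$, then every fast point belongs to $\overline{S^{-\infty}}$.
\end{lemma}

\begin{proof}
Let $p$ be fast and $\rho\in(0,1)$. Let $L$ be a Lipschitz constant of $v$ on a ball containing the $1$-neighbourhood of the forward orbit of $p$. By Gr\"onwall's inequality in backward time,
\[
\Phi_{t_k}(B(p,\rho))\supset B\big(\Phi_{t_k}(p),\rho e^{-Lt_k}\big).
\]
The latter ball contains a flat disc $\{u_k\}\times D_k\subset W_N$ with $T(u_k)=T_k$, of radius $c\rho e^{-Lt_k}=e^{-o(T_k)}$. By Lemma~\ref{l-P}(i), its image under $\Pi$ lies in $\{|\xi|\le r(T_k)\}$ and contains a disc of radius $r(T_k)e^{-o(T_k)}$. For large $k$ this radius exceeds $2r(T_k)^{1+\eta}$. By Lemma~\ref{l-holes} the image meets $S^{-\infty}$, and hence so does $B(p,\rho)$.
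\end{proof}

\begin{proof}[Proof of Proposition~\ref{p-net}]
By Lemma~\ref{l-fast}, it is enough to find a set of positive measure of fast points whose forward orbits stay in $U$.

Call $p\in W_N$ \emph{good} if $|\operatorname{Re}\Pi(p)|\ge r(T(p))^{1+\eta}$. For a good point, Lemma~\ref{l-Q} applies to $\Pi(p)$ with $r=r(T(p))$. So the orbit of $p$ stays in $U$ and, at a time $O(T(p))$, comes back to the box with $0<u'\le Cr^a$. Round this time up to an integer $j(p)$ and put $\Psi(p):=\Phi_{j(p)}(p)$. The rounding decreases $T$ by at most $1$. By \eqref{e-T}, for large $N$ we get $\Psi(p)\in W_N$ and
\[
j(p)\le C\,T(p),\qquad T(\Psi(p))\ge e^{a\alpha T(p)/2}\ge2T(p).
\]
Suppose that $p,\Psi(p),\dots,\Psi^{k-1}(p)$ are good, and put $T_i:=T(\Psi^i(p))$. Then $\Psi^k(p)=\Phi_{t_k}(p)$ for an integer $t_k$ with
\begin{equation}\label{e-history}
t_k\le C(T_0+\dots+T_{k-1})\le2C\,T_{k-1}\le C_1\log T_k .
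\end{equation}
The last bound also holds for $k=0$, with $t_0=0$.

Let $E\subset W_N$ be the Borel set of points all of whose iterates under $\Psi$ are defined and good. Their forward orbits stay in $U$, and they are fast by \eqref{e-history}. It remains to estimate the measure of $W_N\setminus E$.

For an integer $m\ge N$, let $Z_m$ be the set of points of $W_N$ that are not good and have $m<T\le m+1$. For fixed $u$, the map $\Pi(u,\cdot)$ sends the corresponding slice of $Z_m$ into a rectangle of area $4r(T)^{2+\eta}$. By Lemma~\ref{l-P}(i), the slice has area at most $4T^{4C_0}r(T)^\eta$. For large $N$ it follows that
\[
\Ll^3(Z_m)\le e^{-\alpha\eta m/2}.
\]
If $p\in W_N\setminus E$, then its first iterate that is not good lies in some $Z_m$. By \eqref{e-history}, it is reached at an integer time $t\le C_1\log(m+1)$, along an arc contained in $U$. By Liouville's formula, the Jacobian of $\Phi_t$ along such arcs is at least $e^{-dt}$, where $d:=\sup_U|\operatorname{div}v|$. Summing over $m$ and $t$, we obtain for large $N$
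\[
\Ll^3(W_N\setminus E)\le\sum_{m\ge N}\big(1+C_1\log(m+1)\big)(m+1)^{dC_1}e^{-\alpha\eta m/2}\le e^{-\alpha\eta N/4}.
\]
On the other hand, $\Ll^3(W_N)\ge c/N$ by \eqref{e-T}. Hence $\Ll^3(E)>0$ for every large $N$.
\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof of Theorem~\ref{t-cubic}]
We use the network and the properties (a)--(c) of Example~\ref{ex-cubic}. Let $\B$ be the basin of $O$, and choose $U$ with $O\notin\overline U$. For large $N$, the set $E\subset W_N$ constructed above has positive measure and is disjoint from $\B$. We will show that $W_N\subset\overline\B$. A small ball $D$ around a Lebesgue density point of $E$ in $W_N$ then has the required properties.

Take the box and the cube so small that $u$ and $s$ are comparable to $H$ there. Let $V:=\{|u|<u_0/2,\ |w|<1\}$, and let $K_0$ be the closed unit ball minus the open cube. We claim that there are $t_*,H_*>0$ such that every $q\in K_0$ with $H(q)<H_*$ admits $t\in[0,t_*]$ with
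\begin{equation}\label{e-alt}
\Phi_t(q)\in V\cup\B,\qquad\text{or}\qquad \Phi_t(q)\in K_0\ \text{ and }\ \int_0^th(\Phi_\tau(q))\,d\tau<-1 .
\end{equation}
Indeed, let $q\in K_0\cap\Sp$. By (c), its orbit tends to $P$, $O$ or $R$. In the first two cases the first alternative holds at some time. In the third, $h(R)<0$ gives the second alternative, with $\Phi_t(q)$ outside the closed cube. These conditions are open in $q$ relative to the closed ball, and the claim follows by compactness.

The set $\mathcal N:=W^s(R)\cup\gamma_0$ is invariant and negligible. Let $p\in W_N\setminus(\B\cup\mathcal N)$ and $T=T(p)$. Then $0<|\Pi(p)|\le r(T)$. After reaching $\Sigma$, the orbit stays in the cube for a finite time $t'\ge\lambda_1^{-1}\log(1/r(T))\ge cT$, and it leaves with $s=e^{-\mu t'}$. At the exit time $t_0=T+t'+O(1)$, it is therefore at a point of $K_0$ with $H\le Ce^{-ct_0}$. For large $N$ this is less than $H_*$.

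Starting from this point, apply \eqref{e-alt} repeatedly, stopping if the first alternative occurs. By \eqref{e-H}, each use of the second alternative divides $H$ by at least $e$. Each such step lasts between $1/\max_K|h|$ and $t_*$. Hence, from $t_0$ until the procedure stops,
\begin{equation}\label{e-decay}
0<H(\Phi_t(p))\le Ce^{-ct}.
\end{equation}

We claim that the orbit visits $V$ during this period. If not, the procedure never stops, because $p\notin\B$. The forward limit set of $p$ then lies in $\Sp$, meets $K_0$, and contains neither $P$ nor $O$. By (c) it contains $R$. Since $p\notin W^s(R)$, it also contains an unstable separatrix of $R$. By (b) it then contains $O$ or $P$, a contradiction.

So there is $t\ge T(p)$ such that $\Phi_t(p)\in V$ and \eqref{e-decay} holds. By \eqref{e-T}, for large $N$ we get
\[
\Phi_t(p)\in W_N\setminus(\B\cup\mathcal N),\qquad T(\Phi_t(p))\ge e^{ct}\ge2T(p).
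\]
Iterating, we find return times $t_k$ with $T_k\ge2T_{k-1}$, where the $k$-th return takes a time at most $C\log T_k$. Thus $t_k\le Ck\log T_k\le C(\log T_k)^2$. The orbit stays in the unit ball, so $p$ is fast. By (a) and Lemma~\ref{l-fast}, $p\in\overline\B$. Since $\mathcal N$ has empty interior, $W_N\subset\overline\B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-families}]
By Example~\ref{ex-families}, some $v_\tau$ has a leaking network $\Gamma$ and a sink whose basin meets $W^u(Q)$. A small ball $S$ around the sink meets $W^u(Q)$, its closure is disjoint from $\Gamma$, and $S^{-\infty}$ is the basin. Apply Proposition~\ref{p-net} with $U$ disjoint from $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-plane}]
Dividing $v$ by $1+|v|^2$, we may assume that the flow is complete. The set $\Omega:=S^\infty$ is open and connected, and its complement is backward invariant. A zero of $v$ belongs to $\Omega$ only if it belongs to $S$. The set $\partial\Omega\cap(\overline S\cup Z)$ is contained in $\partial S\cup(Z\setminus S)$, so it is negligible.

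Cover $\R^2\setminus(\overline S\cup Z)$ by countably many flow boxes $\{\Phi_t(q):q\in I,\ |t|<2\theta\}$ disjoint from $\overline S$, where $I$ is an open transversal segment. In such a box, $\Omega$ is a union of full flow segments, because a backward orbit must leave the box before it reaches $S$. It is therefore enough to show that $I\cap\partial\Omega$ is countable.

Suppose first that $p\in I\cap\partial\Omega$ is periodic. Its orbit is a Jordan curve disjoint from $\Omega$, and it separates the two halves of $I\setminus\{p\}$. Since $\Omega$ is connected, $\overline\Omega$ misses one of these halves. So there are at most two such points.

Suppose now that $p\in I\cap\partial\Omega$ is not periodic. Let $\alpha(p)$ be its backward limit set in the sphere $\R^2\cup\{\infty\}$, and put
\[
L(p):=\{\Phi_t(p):t<0\}\cup\alpha(p).
\]
This set is connected and disjoint from $\Omega$. By Poincar\'e--Bendixson theory, $p\notin\alpha(p)$, and either $\alpha(p)$ meets $Z\cup\{\infty\}$ or it is a closed orbit. Only countably many closed orbits arise in this way, since each is the backward limit set of all points of some nonempty open set. We can thus attach two objects to $p$, each from a countable list:
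\begin{itemize}
\item an open subsegment $I'\ni p$ of $I$, disjoint from $L(p)$;
\item a connected set $Y$ that meets $\alpha(p)$, and is either $\{\infty\}$, a component of $Z\setminus S$, or the closed orbit $\alpha(p)$.
\end{itemize}
In all cases $Y$ is disjoint from $\Omega\cup I'$.

If $I\cap\partial\Omega$ were uncountable, five of its points $p_1<\dots<p_5$ would share the same $I'$ and $Y$. The set $L:=Y\cup L(p_1)\cup L(p_3)\cup L(p_5)$ is then connected and disjoint from $\Omega\cup I'$. Since $p_2,p_4\in\partial\Omega$, there are points $q\in\Omega\cap(p_1,p_3)$ and $q'\in\Omega\cap(p_3,p_5)$. Each is joined to $S$ by a backward orbit arc contained in $\Omega$.

If one of these arcs returns to $I'$, stop it at its first return and close it up along $I'$. Otherwise, join the two arcs by a path in $S$ and by the segment $[q,q']$. In both cases we get a closed path $\ell\subset\Omega\cup I'$. It meets the transversal $\Phi_{-\theta}(I')$ exactly at one or both of the points $\Phi_{-\theta}(q)$ and $\Phi_{-\theta}(q')$, crossing it once at each. Hence the winding number of $\ell$ is not the same at the three points $\Phi_{-\theta}(p_i)$, $i=1,3,5$. But these points lie in $L$, a connected subset of the sphere disjoint from $\ell$. This contradiction proves the first statement.

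For the second, apply the first to $-v$ and a small disc $S$ around the equilibrium. The field is analytic and not identically zero, so $Z\setminus S$ is a negligible semianalytic set. Its connected components form a locally finite family \cite{BM}.
\end{proof}

We end with two consequences for polynomial fields. The first says that fields with a non-negligible basin boundary have codimension at most five in every high degree.

\begin{cor}
Let $\mathcal P_d$ be the space of polynomial vector fields of degree at most $d$ on $\R^3$. Let $\mathcal F_d\subset\mathcal P_d$ consist of the fields that have a sink whose basin has non-negligible boundary. For all large $d$, the Hausdorff dimension of $\mathcal F_d$ is at least $\dim\mathcal P_d-5$.
\end{cor}

\begin{proof}
Choose polynomial fields $\tilde X_i$ with $\tau_0\sum_i\|\tilde X_i-X_i\|_{C^3(K)}<\delta/2$, and let $d\ge3$ be at least their degrees. For every $v\in\mathcal P_d$ close to $v^\epsilon$, Theorem~\ref{t-families} applies to the family $v+\sum_i\tau_i\tilde X_i$. So the projection of $\mathcal F_d$ to the quotient of $\mathcal P_d$ by the span of the $\tilde X_i$ has nonempty interior. Linear maps do not increase Hausdorff dimension.
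\end{proof}

\begin{cor}
For every $k$ there is a polynomial vector field on $\R^3$ with $k$ distinct sinks whose basins satisfy $\Ll^3(\partial\B_1\cap\dots\cap\partial\B_k)>0$.
\end{cor}

\begin{proof}
Start from $v^\epsilon$ and choose points on $k$ distinct orbits in $W^u(Q)\setminus\Gamma$. Around them take small disjoint flow boxes $(t,\zeta)$, away from $\Gamma$, each of which meets the $k$ backward half-orbits only along its own axis. In each box replace the field $\partial_t$ by
\[
(1-\chi)\,\partial_t-\chi\,(t\,\partial_t+\zeta\cdot\partial_\zeta),
\]
where $0\le\chi\le1$ is a cut-off equal to $1$ near the centre. The centre becomes a sink that attracts the negative $t$-axis. We obtain $k$ sinks whose basins meet $W^u(Q)$, and this is an open property.

The field is unchanged near $\Gamma$, so the construction of Example~\ref{ex-families} applies to it. Approximate the modified field and the $X_i$ by polynomial fields in $C^3(K)$. The resulting family contains a polynomial field with a leaking network and $k$ such sinks. Choose $U$ whose closure avoids the sinks. The set $E$ of Proposition~\ref{p-net} then lies in the boundary of each basin.
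\end{proof}

\end{document}
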